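# THE EXACT MINIMAX RATE FOR THE ERROR VARIANCE IN MONOTONE REGRESSION ON A LATTICE

Claude

*Autonomous unpublished manuscript*

A monotone function with range at most $\Delta$ is observed on a cubic lattice of $n=m^d$ points, with independent normal errors of unknown variance $\sigma^2\le1$. For each fixed $d$, all large $m$ and all $\Delta\le m/(\log n)^{5d+10}$, the minimax root mean squared error for $\sigma^2$ is shown to be of exact order
$$n^{-1/2}+\frac{\delta}{[\log(e+n\delta^2)]^{(2d+3)/(d+2)}},\qquad \delta=(\Delta/m)^{(2d+2)/(d+2)}.$$
Thus the logarithm has power $5/3$ in one dimension, and for fixed $\Delta>0$ and $d\ge4$ the rate is $n^{-1/d-1/(d+2)}(\log n)^{-2+1/(d+2)}$. One estimator attains the rate without knowledge of $\Delta$, and it does so for sub-Gaussian errors too. The result determines how far the variance estimators of Meyer and Woodroofe can be improved in rate. An example shows that their bound in terms of degrees of freedom cannot be improved for general convex constraints.

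*AMS subject classifications.* Primary 62G08; secondary 62C20.

*Key words and phrases.* Compound Poisson prior, degrees of freedom, isotonic regression, minimax lower bound, moment matching, variance estimation.

**1. Introduction.** Suppose that data are collected on the lattice $\{1,\dots,m\}^d$ according to
$$y(x)=\theta(x)+\sigma\varepsilon(x),\tag{1}$$
where the $n=m^d$ variables $\varepsilon(x)$ are independent and standard normal, and both $\theta$ and $0<\sigma\le1$ are unknown. Call $\theta$ monotone if it is nondecreasing in each coordinate, and let $\Omega(\Delta)$ be the set of monotone $\theta$ for which $\max\theta-\min\theta\le\Delta$. The parameter of interest is $\sigma^2$. When $d=1$, this is ordinary monotone regression with arbitrary distinct design points.

Meyer and Woodroofe (2000) studied variance estimation under a general convex constraint on $\theta$. They showed that the bias of the maximum likelihood estimator (MLE) is of order $\sigma^2E(D)/n$, where $D$ is the divergence of the fitted vector, and that the MLE and its bias corrected versions are efficient when $E(D)=o(\sqrt n)$. For monotone regression with $d=1$ and $\sigma=1$, their bound on $E(D)$ gives this condition when $\Delta=o(n^{1/4})$.

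The purpose here is to find out how much better any estimator can do. For general constraints the order $E(D)/n$ cannot be improved, as shown in Section 2. For monotone regression it can, and the limit is
$$\rho_n(\Delta)=\frac1{\sqrt n}+\frac{\delta}{[\log(e+n\delta^2)]^{(2d+3)/(d+2)}},\qquad\text{where }\ \delta=\Big(\frac\Delta m\Big)^{(2d+2)/(d+2)}.\tag{2}$$
Theorem 1 gives a lower bound of this order for $\Delta\le m$, and Theorem 2 gives a matching upper bound for $\Delta\le m/(\log n)^{5d+10}$. The two differ by a factor that depends only on $d$. Most of the work goes into the power of the logarithm. For the lower bound, variance is concealed inside the jumps of a compound Poisson staircase. For the upper bound, squared differences are given signed weights. Each weight is a polynomial in contrasts taken at many scales, and its mean is controlled by using the fact that monotonicity orders the means of these contrasts.

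Estimators based on squared differences were studied by Rice (1984). Minimax rates for smooth means were found by Wang, Brown, Cai and Levine (2008), whose lower bound uses moment matching, and by Cai, Levine and Wang (2009). For a Lipschitz mean on the lattice the rate is $n^{-1/2}+n^{-2/d}$. Random designs are treated by Shen, Gao, Witten and Han (2020), Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026). These results assume smoothness and do not cover $\Omega(\Delta)$.

Several ingredients have precedents. Gaining logarithms by combining moment matching with unbiased estimation of polynomials is the method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Jacod and Reiss (2014) used jumps to imitate a Gaussian component in volatility estimation. Perturbations on antichains appear in Han, Wang, Chatterjee and Samworth (2019), where the target is $\theta$.

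**2. General convex constraints.** In this section $\theta$ belongs to a closed convex set $\Omega\subseteq\mathbb R^n$. Let $\hat\theta$ be the projection of $y$ onto $\Omega$, let $D$ be its divergence, and let $\hat\sigma^2=\|y-\hat\theta\|^2/n$ be the MLE. Throughout the paper, $c$ and $C$ denote positive constants that depend at most on $d$ and may change from line to line.

*The error of the MLE.* Let $R=\|y-\theta\|^2-\|y-\hat\theta\|^2$. Meyer and Woodroofe [(2000), relations (8) and (10) and Corollary 1] proved that
$$E\langle\varepsilon,\hat\theta\rangle=\sigma E(D),\qquad E\|\hat\theta-\theta\|^2\le\sigma^2E(D)\le E(R)\le2\sigma^2E(D).\tag{3}$$
The gradient of $R$ is $2(\hat\theta-\theta)$. So the Gaussian Poincaré inequality gives $\operatorname{Var}(R)\le4\sigma^4E(D)\le4n\sigma^4$, and therefore
$$\frac{E(D)}n\le\frac{[E(\hat\sigma^2-\sigma^2)^2]^{1/2}}{\sigma^2}\le\frac4{\sqrt n}+\frac{2E(D)}n.\tag{4}$$

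*An example.* No estimator admits a better bound in terms of $E(D)$ alone. The argument is a form of the soft covering idea of Wyner (1975).

PROPOSITION 1. *If $1\le k\le n/2$, then there is a polytope $\Omega\subseteq\mathbb R^n$ for which $\sup E(D)\le Ck$ and*
$$\sup P\{|T-\sigma^2|\ge k/(2n)\}\ge\tfrac14$$
*for every estimator $T$. Both suprema are over $\theta\in\Omega$ and $\frac12\le\sigma^2\le1$.*

PROOF. Let $\eta=k/n$ and $Q=\lceil3e^{2k}\rceil$. Draw $\omega_1,\dots,\omega_Q$ independently from $N(0,\eta I)$, and let $\Omega$ be the convex hull of these points and $0$. Let $g$ be the average of the $N(\omega_i,(1-\eta)I)$ densities. Its expectation is the standard normal density $\phi$, and a Gaussian integration gives
$$E\int\frac{(g-\phi)^2}{\phi}\le\frac{(1-\eta)^{-n}}Q\le\frac13.$$
Conditioning on $\varepsilon$ shows that $E\max_{\omega\in\Omega}\langle\varepsilon,\omega\rangle\le\sqrt{2k\log(Q+1)}\le Ck$.

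By Markov's inequality, the points may therefore be fixed so that $\int(g-\phi)^2/\phi\le1$ and $E\max_{\omega\in\Omega}\langle\varepsilon,\omega\rangle\le Ck$. The second property bounds $E(D)$, by (3). By the first, the total variation distance between $\phi$, for which $\sigma^2=1$, and the mixture $g$, for which $\sigma^2=1-\eta$, is at most $\frac12$. □

**3. Monotone regression.** Now return to $\Omega(\Delta)$, and let
$$\Delta_*=m\,n^{-(d+2)/(4d+4)},\qquad\Delta^*=m/(\log n)^{5d+10}.$$
Thus $n\delta^2=1$ when $\Delta=\Delta_*$. In both theorems $m$ is assumed to exceed a constant depending only on $d$.

THEOREM 1. *If $0\le\Delta\le m$, then every estimator $T$ satisfies*
$$\sup_{\theta\in\Omega(\Delta),\ 1/2\le\sigma^2\le1}P\{|T-\sigma^2|\ge c\rho_n(\Delta)\}\ge\tfrac14.$$

THEOREM 2. *There is an estimator $\tilde\sigma^2$, depending only on $y$, for which*
$$E(\tilde\sigma^2-\sigma^2)^2\le C\rho_n(\Delta)^2$$
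*whenever $0\le\Delta\le\Delta^*$, $\theta\in\Omega(\Delta)$ and $0<\sigma\le1$. The bound remains valid if the errors $\sigma\varepsilon(x)$ are only assumed to be independent, with mean $0$, common variance $\sigma^2$ and $Ee^{t\sigma\varepsilon(x)}\le e^{t^2/2}$ for all real $t$.*

The proofs are in Sections 4 and 5. The constants in the construction of $\tilde\sigma^2$ are very large, and no claim is made for it in moderate samples.

*Some consequences.* Let $\mathcal R_n(\Delta)$ be the minimax root mean squared error in (1), over $\theta\in\Omega(\Delta)$ and $0<\sigma\le1$. Write $\asymp$ for equality up to constant factors as $m\to\infty$. The following statements are obtained by substitution in (2) and, for the last, by noting that $\mathcal R_n$ is nondecreasing.

COROLLARY 1. *If $\Delta>0$ is fixed, then $\mathcal R_n(\Delta)\asymp n^{-1/2}$ for $d\le3$, and*
$$\mathcal R_n(\Delta)\asymp n^{-1/d-1/(d+2)}(\log n)^{-2+1/(d+2)}\qquad\text{for }d\ge4.$$

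COROLLARY 2. *If $d=1$, $\Delta\le n/(\log n)^{15}$ and $\bar D=(n\Delta^2)^{1/3}$, then*
$$\mathcal R_n(\Delta)\asymp\frac1{\sqrt n}+\frac{(\bar D/n)^2}{[\log(e+\bar D^4/n^3)]^{5/3}}.$$

COROLLARY 3. *For any sequence $\Delta_n$, $\mathcal R_n(\Delta_n)=O(n^{-1/2})$ if and only if $\Delta_n=O(\Delta_*)$. For $d=1,2,3,4$, the values of $\Delta_*$ are $n^{5/8}$, $n^{1/6}$, $n^{1/48}$ and $n^{-1/20}$.*

For $d=1$, $\sigma=1$ and $1\le\Delta\le n$, Theorem 1 of Meyer and Woodroofe (2000) gives $E(D)\le C\bar D$ for projection onto the monotone cone. This order is attained, by (3) and the usual hypercube lower bound for estimating $\theta$ with blocks of length $(n/\Delta)^{2/3}$. So the largest bias of the MLE is of order $\bar D/n$. According to Corollary 2, this term can be squared and then divided by the $5/3$ power of a logarithm, but reduced no further.

For $d\ge2$, $\sigma=1$ and $\Delta=2$, Han, Wang, Chatterjee and Samworth (2019) show that every estimator of $\theta$ has worst case total squared error at least $cn^{1-1/d}$. By (3) and (4), the worst case error of the MLE of $\sigma^2$ is then at least $cn^{-1/d}$. Rice's estimator, applied along an axis, has a bias of that order at a single jump.

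*The form of the rate.* An informal account may help in reading the proofs. Write
$$v=\Delta/m,\qquad L_0=v^{-2/(d+2)},\qquad\text{so that }\ \delta=v^2L_0=L_0^{-(d+1)}.\tag{5}$$
Across a cube of side $L$, the function rises by about $H=vL$. With $K$ of order $\log(n\delta^2)$, the critical cubes are those for which $H^2L^d\approx K$. Polynomials of degree $K$ on $[0,H]$ can resolve distances $h=H/K^2$ from the endpoint $0$, and no smaller ones. Jumps of size $h$ may occur at a fraction $v/h$ of the sites, where they conceal a variance of order $vh$. This is the second term in (2).

**4. Proof of Theorem 1.** A bound of order $n^{-1/2}$ follows by comparing $\sigma^2=1$ with $\sigma^2=1-c/\sqrt n$ at $\theta=0$. So it is enough to obtain the second term of (2) when $n\delta^2\ge1$. In that case $1\le L_0\le\sqrt m$. Let
$$K=K_0+\lceil\log(n\delta^2)\rceil,\qquad L=\lfloor K^{1/(d+2)}L_0\rfloor,\qquad H=\frac{vL}{40d},\qquad h=\frac H{K^2},$$
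where the integer $K_0\ge100$ depends only on $d$ and is chosen below. Write $N=L^d$. Then $H^2N\le K/100$, and $L\le m$ for large $m$.

*A single jump.* On the cube $B=\{1,\dots,L\}^d$, the sum $|x|=x_1+\dots+x_d$ takes $L'=d(L-1)+1$ values, where $L\le L'\le dL$. Each value is taken at no more than $L^{d-1}$ sites. Choose one of the values, $t$ say, uniformly at random, and let
$$g^0(x)=\operatorname{sign}(|x|-t),\qquad g^1=g^0+\xi.$$
Here $\operatorname{sign}(0)=0$, and $\xi$ consists of independent random signs on $\{|x|=t\}$ and vanishes elsewhere. Both functions are monotone on $B$, with values in $[-1,1]$. Let
$$\Gamma_k=E(g^1)^{\otimes k}-E(g^0)^{\otimes k}.$$
Then $\Gamma_0=0$, $\Gamma_1=0$ and $\Gamma_2=I/L'$.

LEMMA 1. *For $k\ge2$, the Euclidean norm of $\Gamma_k$ satisfies $\|\Gamma_k\|^2\le k^4N^{k-1}/L^2$.*

PROOF. With tildes denoting an independent copy,
$$\|\Gamma_k\|^2=E\big[\langle g^1,\tilde g^1\rangle^k-\langle g^1,\tilde g^0\rangle^k-\langle g^0,\tilde g^1\rangle^k+\langle g^0,\tilde g^0\rangle^k\big].$$
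Condition on $t$ and $\tilde t$, and let $z=\langle g^0,\tilde g^0\rangle$. All four inner products lie in $[-N,N]$.

If $t=\tilde t$, the bracket is $(z+\langle\xi,\tilde\xi\rangle)^k-z^k$. By Taylor's theorem its conditional mean is at most $\frac12k^2N^{k-2}L^{d-1}$. This case has probability at most $1/L$.

If $t\ne\tilde t$, the bracket is $(z+U+V)^k-(z+U)^k-(z+V)^k+z^k$, where $U=\langle\xi,\tilde g^0\rangle$ and $V=\langle g^0,\tilde\xi\rangle$ are independent and centered, with variances at most $L^{d-1}$. Expand to second order in each of them. The conditional mean vanishes for $k<4$ and is otherwise at most $\frac14k^4N^{k-4}L^{2d-2}$. Adding the two contributions proves the lemma. □

*The jump sizes.* For $1\le j\le K$, let
$$s_j=hj^2,\qquad\beta_j=\binom{2K}{K+j}\Big/\binom{2K}K,\qquad\lambda_j=(-1)^{j-1}\frac{K^2\beta_j}{j^4}.$$
Then $s_j\le H$ and $\beta_j=\prod_{i=1}^j[1-j/(K+i)]\le e^{-j^2/(2K)}$. A difference of order $2K$ annihilates polynomials of lower degree, so $\sum_{j=-K}^K(-1)^j\binom{2K}{K+j}j^{2l}=0$ for $0\le l<K$. Hence
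$$\sum_j\lambda_js_j^2=\tfrac12K^2h^2,\qquad\sum_j\lambda_js_j^k=0\quad\text{for }3\le k\le K+1.\tag{6}$$
Let $\eta=K^2h^2/(2L')$. By (5) and the choice of $L$,
$$c\,\delta K^{-(2d+3)/(d+2)}\le\eta\le\tfrac12\delta\le\tfrac12.\tag{7}$$
Further, for $k\ge2$,
$$\sum_j|\lambda_j|s_j^k\le K^3h^2H^{k-2}\le2dKL\eta H^{k-2}.\tag{8}$$

*The priors.* For $0\le\tau\le1$, let $\pi_j=\tau$ if $\lambda_j>0$ and $\pi_j=1-\tau$ otherwise. For each $j$, take a Poisson number of copies of $s_jg^1$, with mean $|\lambda_j|\pi_j$, and a Poisson number of copies of $s_jg^0$, with mean $|\lambda_j|(1-\pi_j)$. All counts and copies are independent. Let $S$ be the sum of the sizes $s_j$ over all these copies. Let $u$ be the sum of the copies if $S\le9H$, and let $u=0$ otherwise. Then $u$ is monotone and $|u|\le9H$. Moreover,
$$\log Ee^{S/(2Kh)}=K^2\sum_j\frac{\beta_j}{j^4}\big(e^{j^2/(2K)}-1\big)\le\frac K2\sum_j\frac1{j^2}\le K,$$
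so that
$$P\{S>8H\}\le e^{-3K}.\tag{9}$$

Divide the lattice into cubes of side $L$, starting from $(1,\dots,1)$. Put an independent copy of $u$ on each complete cube, put $u=0$ on the incomplete ones, and let
$$\theta(x)=18H\sum_{i=1}^d\Big\lfloor\frac{x_i-1}L\Big\rfloor+u(x),\qquad\sigma^2=1-\eta\tau.$$
If $x\le x'$ lie in different cubes, the first term increases by at least $18H$ from $x$ to $x'$. So $\theta$ is monotone. Its range is at most $18H(dm/L+1)\le\Delta$.

*The information.* Let $\psi$ be the $N(0,\sigma^2I)$ density on $\mathbb R^B$. After the known staircase is subtracted, the data in a complete cube have density $f_\tau(y)=E\psi(y-u)$.

LEMMA 2. *For $0<\tau<1$, $\ \int(\partial_\tau f_\tau)^2/f_\tau\le CK^2\eta^2Ne^{-2K}$.*

PROOF. If $Q$ is Poisson with mean $a$ and $\varphi$ is bounded, then $dE\varphi(Q)/da=E\varphi(Q+1)-E\varphi(Q)$. The two Poisson means attached to $s_j$ have derivatives $\lambda_j$ and $-\lambda_j$. If $S+s_j>9H$, then adding a copy of either kind makes $u$ vanish, and the two contributions cancel. Using the heat equation for the change in $\sigma^2$, it follows that $\partial_\tau f_\tau(y)=E\Psi_S(y-u)$, where, for $s\ge0$,
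$$\Psi_s(y)=\sum_{j:\ s+s_j\le9H}\lambda_jE\big[\psi(y-s_jg^1)-\psi(y-s_jg^0)\big]-\frac\eta2\operatorname{tr}\nabla^2\psi(y).$$
By Schwarz's inequality, $(\partial_\tau f_\tau)^2/f_\tau\le E[\Psi_S(y-u)^2/\psi(y-u)]$. After integration and a translation,
$$\int\frac{(\partial_\tau f_\tau)^2}{f_\tau}\le E\int\frac{\Psi_S^2}\psi.\tag{10}$$

Next, use the Hermite expansion $\psi(y-w)=\sum_k(-1)^k\langle w^{\otimes k},\nabla^k\psi(y)\rangle/k!$. By (6),
$$\eta\operatorname{tr}\nabla^2\psi=\sum_j\lambda_js_j^2\langle\Gamma_2,\nabla^2\psi\rangle.$$
So $\Psi_s=\sum_{k\ge2}(-1)^k\gamma_k\langle\Gamma_k,\nabla^k\psi\rangle/k!$, where each $\gamma_k$ is, apart from sign, a sum of some of the terms $\lambda_js_j^k$. By orthogonality,
$$\int\frac{\Psi_s^2}\psi=\sum_{k\ge2}\frac{\gamma_k^2\|\Gamma_k\|^2}{k!\,\sigma^{2k}}.\tag{11}$$
By Lemma 1, (8) and $\sigma^2\ge\frac12$, the $k$th term is at most
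$$4d^2K^2\eta^2N\,\frac{k^42^k(H^2N)^{k-2}}{k!}\le CK^2\eta^2N\,\frac{(K/25)^k}{k!}.$$
Thus (11) is at most $CK^2\eta^2Ne^{K/25}$ for every $s$.

If $s\le8H$, then every $j$ appears in $\Psi_s$, and $\gamma_k=0$ for $k\le K+1$ by (6). The remaining terms are controlled by
$$\sum_{k>K}\frac{(K/25)^k}{k!}\le e^{-3K}\exp(e^3K/25)\le e^{-2K}.$$
The lemma now follows from (9) and (10). □

There are at most $n/N$ complete cubes. Sites in incomplete cubes would carry information about $\tau$ if they were left unperturbed, so one adjustment is needed. Carry out the construction on the lattice of side $m'=L\lceil m/L\rceil$, where every cube is complete, and restrict $\theta$ to $\{1,\dots,m\}^d$. The formula for $\theta$, its monotonicity and the bound on its range are unchanged, and discarding observations cannot increase information. Since $m'\le2m$, the Fisher information about $\tau$ in the whole sample is at most
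$$CK^2n\eta^2e^{-2K}\le Cn\delta^2e^{-K}\le1,$$
when $K_0$ is large enough. Integrating over $\tau$ and using Schwarz's inequality, the total variation distance between the mixtures at $\tau=0$ and $\tau=1$ is at most $\frac12$. Their values of $\sigma^2$ differ by $\eta$. So every estimator errs by at least $\eta/2$ with probability at least $\frac14$ at some admissible $(\theta,\sigma)$. The theorem follows from (7), since $K\le C\log(e+n\delta^2)$. □

**5. Proof of Theorem 2.** The weights are built from a polynomial that is affine in each variable separately, so that it can be estimated without bias from independent contrasts. The first step is to show that Euler's product for the sine remains controlled when its argument increases from one factor to the next. The companion inequality
$$\prod_{j\ge1}\Big(1+\frac{u^2}{j^2}\Big)\le e^{\pi u},\qquad u\ge0,\tag{12}$$
is also used.

LEMMA 3. *If $0\le t_1\le t_2\le\dots\le t_l\le l^2/2$, then*
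$$\prod_{i=2}^l\Big|1-\frac{t_i}{i^2}\Big|\le\frac{4e^{2t_l/l}}{1+t_1}.$$

PROOF. For $k\ge1$, let
$$G_k(t)=\begin{cases}\prod_{i>k}(1-t/i^2)^{-1},&\sqrt t\le k+\frac12,\\[2pt]\pi\sqrt t\,\prod_{i\le k}|1-t/i^2|,&\sqrt t\ge k+\frac12.\end{cases}$$
For $\sqrt t\le k+\frac12$, Euler's product shows that the second expression is $|\sin\pi\sqrt t|$ times the first. So $G_k$ is continuous, and it is increasing because each expression is increasing on its own domain.

For $k\ge2$,
$$G_{k-1}(t)\,|1-t/k^2|\le G_k(t).$$
Indeed, there is equality unless $|\sqrt t-k|<\frac12$, and in that case the ratio of the two sides is $|\sin\pi\sqrt t|$. Using $G_{k-1}(t_{k-1})\le G_{k-1}(t_k)$ at each stage, induction gives
$$G_1(t_1)\prod_{i=2}^l|1-t_i/i^2|\le G_l(t_l).$$
Finally, $G_1(t)\ge(1+t)/4$ for all $t\ge0$, and $G_l(t)\le e^{2t/l}$ for $t\le l^2/2$. □

The product itself is not close to $1$ on a large enough set for the present purpose. This is repaired by allowing a few of its factors to be attempted more than once.

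PROPOSITION 2. *There is an absolute constant $0<\kappa<1$ with the following property. For each integer $K\ge1$ there is a polynomial $F(z_1,\dots,z_K)$, affine in each variable, for which:*

(i) *$|F(z)|\le\prod_j(1+24|z_j|/j^2)$ for all $z\in\mathbb R^K$;*

(ii) *$F(z)\ge0.9$ if $0\le z_j\le j^9/(240K^7)$ for all $j$;*

(iii) *$|F(z)|\le4/(1+z_1)$ if $0\le z_1\le\dots\le z_K\le\kappa K^2$.*

PROOF. Let $r_j=j^7/(2K^6)$ and $\omega_i=1+\sqrt{i/K}$. For $\xi\in\{0,1\}^K$, let $N_0=0$ and
$$N_j=\xi_1+\dots+\xi_j,\qquad i_j=j+1-N_{j-1},\qquad p_j=\frac{\omega_{i_j}z_j}{i_j^2}.$$
Thus $i_1=2$, and the index $i_j$ advances by one exactly when $\xi_j=0$. Call $\xi$, or an initial segment of it, admissible if $N_j\le r_j$ throughout. Define
$$F(z)=\sum_{\xi\text{ admissible}}\ \prod_{j=1}^Kp_j^{\xi_j}(1-p_j)^{1-\xi_j}.$$
Since $r_j\le j/2$, admissibility of $(\xi_1,\dots,\xi_{j-1})$ implies
$$j/2\le i_j\le j+1,\qquad 1\le\omega_{i_j}\le3,\qquad|p_j|\le12|z_j|/j^2.\tag{13}$$
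This proves (i).

Under the condition in (ii), $0\le p_j\le r_j/(10K)\le1$. Generate $\xi$ sequentially, with conditional probabilities $p_j$ of a one, and use probability $0$ once admissibility has failed. Then $F(z)$ is the probability that $\xi$ is admissible. Since $r_j$ is increasing, an inadmissible $\xi$ has $\sum_j\xi_j/r_j>1$. This sum has expectation at most $0.1$, and (ii) follows.

For (iii), suppose first that $z_j\le j^2/12$ for all $j$. Then $F(z)$ is again a probability and $z_1\le1/12$, so the assertion holds. Otherwise, let $J$ be the largest $j$ for which $z_j>j^2/12$, and let
$$\tau=J/K,\qquad\lambda=\tau^{2/3},\qquad k=\lfloor J/\lambda\rfloor.$$
Here $\tau\le\sqrt{12\kappa}$, so $\lambda\le1/16$ if $\kappa$ is small. Then $J<k\le K$, and
$$J^2/12<z_J\le z_{J+1}\le J^2/3.$$
By (13), $0\le p_j\le1$ for $j>J$ along admissible sequences. Summation over $\xi_{k+1},\dots,\xi_K$ therefore produces a factor in $[0,1]$, and
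$$|F(z)|\le\sum_{(\xi_1,\dots,\xi_k)\text{ admissible}}\ \prod_{j\le k:\ \xi_j=1}p_j\ \prod_{j\le k:\ \xi_j=0}|1-p_j|.\tag{14}$$

Consider the second product for a fixed admissible sequence. At the steps where $\xi_j=0$, the index $i_j$ takes the values $2,3,\dots,l$ in turn, where
$$l=k+1-N_k\ge k/2\ge J/(4\lambda)\ge4J.$$
For the step $j$ of this kind at which $i_j=i$, let $t_i=\omega_iz_j$. Then $t_2\le\dots\le t_l$, and the product is $\prod_{i=2}^l|1-t_i/i^2|$. Let $t^*=\omega_{2J}z_J$, so that $z_1\le t^*\le J^2$.

If $i>2J$, then $j\ge i-1>J$. If $i\le2J$ and $t_i>t^*$, then $z_j>z_J$, and again $j>J$. So $t_i\le i^2$ whenever $t_i>t^*$, and consequently
$$\Big|1-\frac{t_i}{i^2}\Big|\le\Big|1-\frac{\min(t_i,t^*)}{i^2}\Big|\exp\Big[-\frac{(t_i-t^*)_+}{i^2}\Big]$$
for every $i$. For each of the $J$ indices $3J<i\le4J$,
$$\frac{t_i-t^*}{i^2}\ge\frac{(\sqrt3-\sqrt2)\sqrt\tau\,z_J}{16J^2}\ge\frac{\sqrt\tau}{640}.$$
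Apply Lemma 3 to the sequence $z_1,\min(t_2,t^*),\dots,\min(t_l,t^*)$. Since $2t^*/l\le8\lambda J$, the second product in (14) is at most
$$\frac4{1+z_1}\exp\Big(8\lambda J-\frac{J\sqrt\tau}{640}\Big).\tag{15}$$

For the first product, observe that $0\le p_j\le1+4J^2/j^2$ for all $j$, and that $N_k\le r_k\le J\lambda^2/2$. By (12), its sum over admissible sequences is at most
$$\lambda^{-2r_k}\prod_{j\le k}\Big[1+\lambda^2\Big(1+\frac{4J^2}{j^2}\Big)\Big]\le\exp\Big(\frac{2r_k}\lambda+\lambda^2k+2\pi\lambda J\Big)\le e^{9\lambda J}.\tag{16}$$
Combining (14)–(16),
$$|F(z)|\le\frac4{1+z_1}\exp\Big[J\Big(17\tau^{2/3}-\frac{\tau^{1/2}}{640}\Big)\Big].$$
The exponent is negative if $\kappa$ is small enough. □

*The estimator for a given range.* Let $\mathcal C$ be the set of sites in $[m/8,7m/8]^d$. Suppose for now that a number $\Delta\in[\Delta_*,\Delta^*]$ is given which bounds the range of $\theta$ on $\mathcal C$. Only observations in $\mathcal C$ will be used. In the notation of (5),
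$$(\log n)^{10}\le L_0\le n^{1/(2d+2)}.$$
For an integer $1\le K\le\log n$ and a large constant $M$, both chosen below, let
$$b=\lceil K^{1/(d+2)}L_0/K^{10}\rceil,\qquad L=bK^{10},\qquad H=MvL,\qquad h=H/K^2.$$
Then $K^{1/(d+2)}L_0\le L\le2K^{1/(d+2)}L_0$. Hence, for large $m$,
$$M^2K\le H^2L^d\le2^{d+2}M^2K,\qquad H\le1,\qquad6L\le m/8,\qquad L^{2d}\le CK^2n.\tag{17}$$

Let $\mathcal X$ be the set of sites in $[m/4,3m/4]^d$ with $x_1\equiv1\pmod3$, so that $\#\mathcal X\ge cn$. With $e_1=(1,0,\dots,0)$, write
$$a(x)=\theta(x+e_1)-\theta(x),\qquad q(x)=\tfrac12[y(x+e_1)-y(x)]^2,\qquad x\in\mathcal X.$$
The $q(x)$ are independent, with means $\sigma^2+a(x)^2/2$ and variances at most $C[1+a(x)^2]$.

Let $b_j=bj^{10}$ for $0\le j\le K$, and let $b_{K+1}=2L$. For $1\le j\le K+1$, let $I_j$ consist of the integer vectors $u$ with $b_{j-1}\le u_1<b_j$ and $0\le u_i<b_j$ for $i\ge2$. Define
$$\hat A_j(x)=\frac1{\#I_j}\sum_{u\in I_j}\big[y\big(x+(3u_1+2,u_2,\dots,u_d)\big)-y\big(x-(3u_1+1,u_2,\dots,u_d)\big)\big],$$
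and let $A_j(x)=E\hat A_j(x)$. For fixed $x$ these contrasts use disjoint sets of observations. All of them use only sites whose first coordinate is divisible by $3$, so the whole collection is independent of the $q(x)$. The uniform distribution on $I_j$ increases stochastically with $j$, and therefore
$$0\le a(x)\le A_1(x)\le\dots\le A_{K+1}(x).\tag{18}$$

The increments of $\theta$ over all edges of $\mathcal C$ in one direction sum to at most $\Delta m^{d-1}=nv$. Also, $A_j(x)$ is bounded by the rise of $\theta$ along a path of $6db_j$ unit steps, the same path being translated for each $x$. Thus
$$\sum_{x\in\mathcal X}a(x)\le nv,\qquad\sum_{x\in\mathcal X}A_j(x)\le6db_jnv.\tag{19}$$

The weights are
$$w(x)=F\Big(\frac{\hat A_1(x)}h,\dots,\frac{\hat A_K(x)}h\Big)\,\mathbf 1\{\hat A_{K+1}(x)\le\kappa H/2\}.$$
Let $W=\sum_{x\in\mathcal X}w(x)$, and let $T_\Delta$ be $\sum_{x\in\mathcal X}w(x)q(x)/W$ truncated to $[0,1]$, with $T_\Delta=0$ if $W\le0$. Finally, write $\alpha(x)=A_{K+1}(x)/H$.

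LEMMA 4. *If $M$ is a sufficiently large constant, depending only on $d$, then for every $x\in\mathcal X$,*
$$|Ew(x)|\le\frac4{1+a(x)/h},\qquad[1+\alpha(x)]^8\,Ew(x)^4\le e^{CK}.\tag{20}$$
*Further, $E(W)\ge\frac12\#\mathcal X$.*

PROOF. Omit $x$ from the notation, and let $z_j=A_j/h$ and $p=P\{\hat A_{K+1}\le\kappa H/2\}$. By independence, $Ew=pF(z)$. Since $\#I_{K+1}\ge L^d$, the sub-Gaussian tail bound and (17) give
$$p\le e^{-M^2K\alpha^2/16}\ \text{ if }\alpha\ge\kappa,\qquad1-p\le e^{-M^2K\kappa^2/64}\ \text{ if }\alpha\le\kappa/4.\tag{21}$$
By (18), $z_j\le\alpha K^2$. Hence, by (12),
$$\prod_j(1+24z_j/j^2)\le e^{16K\sqrt\alpha},\qquad1+z_1\le e^{K\sqrt\alpha}.\tag{22}$$
If $\alpha\le\kappa$, the first inequality in (20) follows from (18) and Proposition 2(iii). If $\alpha>\kappa$, then Proposition 2(i) gives
$$(1+z_1)|Ew|\le\exp(17K\sqrt\alpha-M^2K\alpha^2/16)\le1$$
for large $M$, and the inequality again follows.

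For $j\le K$, $\#I_j\ge b_j^d/j\ge(j/K)^{10d}L^d/K$. So, by (17),
$$\frac{[E(\hat A_j-A_j)^4]^{1/4}}{hj^2}\le\frac{C(K/j)^2}{H\sqrt{\#I_j}}\le C(K/j)^{5d+2}.$$
Use Proposition 2(i), independence, Minkowski's inequality, (22) and $K^K/K!\le e^K$ to obtain
$$Ew^4\le p\,e^{64K\sqrt\alpha}\prod_{j=1}^K\big[1+C(K/j)^{5d+2}\big]^4\le p\,e^{64K\sqrt\alpha+CK}.$$
With (21), this proves the second inequality in (20).

For the last assertion, let $Z=\max_{j\le K}z_jK^7/j^9$. Grouping the indices dyadically and using (18),
$$Z\le\sum_{l\ge0:\ 2^l\le K}2^{9(l+1)}\frac{A_{\lfloor K/2^l\rfloor}}H.$$
Since $b_{\lfloor K/2^l\rfloor}\le2^{-10l}L$, (19) shows that the averages of $Z$ and $\alpha$ over $\mathcal X$ are at most $C/M$, with $C$ independent of $M$. For large $M$, then, at least 99% of the sites have $Z\le1/240$ and $\alpha\le\kappa/4$. At these sites $Ew\ge0.8$, by Proposition 2(ii) and (21). At the others $Ew\ge-4$. □

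*The risk.* Fix such an $M$, and write
$$\sum w(q-\sigma^2)=\tfrac12\sum a^2Ew+\sum w(q-Eq)+\tfrac12\sum a^2(w-Ew)=I+II+III,$$
say, where the sums extend over $\mathcal X$. By (19) and (20), $|I|\le2hnv$. Conditioning on the weights and using $a\le\alpha H\le\alpha$,
$$E(II^2)\le C\sum(1+a^2)Ew^2\le ne^{CK}.$$
Each $w(x)$ depends only on observations within distance $6L$ of $x$ in the maximum norm. So, by (17) and (20),
$$E(III^2)\le CL^d\sum a^4Ew^2\le nL^dH^4e^{CK}\le ne^{CK}.$$

In the expansion of $E(W-EW)^4$, a term vanishes unless each of its four sites is within $12L$ of another of them. There are at most $Cn^2L^{2d}$ remaining terms. By Lemma 4 and (17), therefore,
$$P\{W<\tfrac14\#\mathcal X\}\le e^{CK}L^{2d}/n^2\le e^{CK}/n.$$
Since $|T_\Delta-\sigma^2|\le1$ always, and $hv=Mv^2L/K^2\le C\delta K^{-(2d+3)/(d+2)}$, these bounds give
$$E(T_\Delta-\sigma^2)^2\le C\delta^2K^{-2(2d+3)/(d+2)}+\frac{e^{C_1K}}n$$
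for a constant $C_1\ge1$ depending only on $d$. Take
$$K=\max\{1,\lfloor\log(n\delta^2)/(2C_1)\rfloor\}.$$
The last term is then at most $C\delta^2(n\delta^2)^{-1/2}\le C\delta^2/\log^4(e+n\delta^2)$. Hence
$$E(T_\Delta-\sigma^2)^2\le C\rho_n(\Delta)^2.\tag{23}$$

*Unknown range.* Now suppose only that $\theta\in\Omega(\Delta)$ for some unknown $0\le\Delta\le\Delta^*$. Let $V$ be the average of $y$ over the sites with all coordinates above $7m/8$, minus its average over those with all coordinates below $m/8$. Define
$$\hat\Delta=\min(V_++\Delta_*,\Delta^*),\qquad\tilde\sigma^2=T_{\hat\Delta}.$$
Then $V$ is independent of the observations in $\mathcal C$, and $E(V)$ lies between the range of $\theta$ on $\mathcal C$ and $\Delta$. Since $\Delta_*\ge n^{-1/4}$, the event $|V-EV|>\Delta_*$ has probability at most $2e^{-c\sqrt n}$, and the loss on it is at most $1$.

Off this event, $\hat\Delta$ belongs to $[\Delta_*,\Delta^*]$, bounds the range of $\theta$ on $\mathcal C$, and is at most $\Delta+2\Delta_*$. The last property and (2) give $\rho_n(\hat\Delta)\le C\rho_n(\Delta)$. Applying (23) conditionally on $V$ completes the proof. □
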